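\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\newtheorem*{corollary*}{Corollary}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathfrak{R}}

\title{On the Rank of Linear Neural Networks along Trajectories of\\ Perturbed Gradient Descent: A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank of the product of weight matrices plays a central role in the loss landscape of linear neural networks. Sankar, Srinivasan and Balasubramanian stated that, for two layers, this rank does not decrease along perturbed gradient descent. In this work, we prove their theorem in a few lines using one scalar random variable. Write the new weights as $s$ times the old weights plus an orthogonal remainder. The new product is then a polynomial in $s$ whose leading coefficient is the old product. Only finitely many values of $s$ can therefore lower the rank, and a Gaussian avoids them with probability one. The proof holds for every depth and places no condition on the widths, the data or the initialization.
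\end{abstract}

\section{Introduction}
\label{sec1}
Linear neural networks are a standard model for studying non-convex training. Under conditions on the data, Kawaguchi \cite{kawaguchi} showed that their local minima are global, and Yun \textit{et al.} \cite{yun} showed that, in the absence of a narrow hidden layer, the rank of the product of weight matrices separates the global minima from the other critical points. This led Sankar \textit{et al.} \cite{sankar} to ask how the rank evolves in training. Their main theorem \cite[Thm 1]{sankar} says that in a two-layer network it does not decrease when Gaussian noise is added to the gradient. They give a proof sketch, which raises the rank of a factor through its singular value decomposition and passes to the product through Sylvester's inequality. The sketch is incomplete: it uses a perturbation aligned with the singular vectors in place of the actual update, and rank hypotheses that the theorem does not supply.\footnote{Also, \cite[Cor 2]{sankar} fails as stated. In its notation, take $n=4$, $k=1$, $A=B=\diag(1,0,0,0)$, $\hat A=\diag(1,1,0,0)$ and $\hat B=\diag(0,0,1,1)$.}

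We know of no later paper devoted to this theorem, but a correct proof can be assembled from standard facts by showing that a random product has maximal rank. There are two usual routes. The first shows, column by column, that a random matrix has full rank \cite[App A]{zhao}. A further argument is then needed for products; Singh \textit{et al.} \cite[Sec S2.6]{singh} give one for random initializations, with cases depending on the widths. The second, which is the shortest we know of, applies to a minor of the product the theorem that a nonzero multivariate polynomial vanishes only on a null set \cite{okamoto,mityagin}. The work then lies in that theorem, whose usual proof is an induction over the variables with Fubini's theorem at each stage. In a related setting, Boob and Lan \cite{boob} used gradient noise to keep one hidden layer of a non-linear network nonsingular.

Our proof compares two consecutive products directly, along one line. Restricting a polynomial to lines is an established idea. The closest precedent is Moshkovitz's proof of the Schwartz--Zippel lemma over finite fields \cite{moshkovitz}, which finds a direction where the top-degree part of the polynomial is nonzero and counts roots on the lines in that direction. Arveson \cite[Prop B.1]{arveson} uses parallel lines for real analytic functions. Atserias and Tzameret \cite{atserias} note that Moshkovitz's direction seems hard to find in general, and instead walk from a known non-root along one line per variable. Our observation is that in the present problem \emph{the current weights are already such a direction}. One conditioning and one univariate polynomial then suffice. There is no induction over weights, columns or layers, no multivariate zero-set theorem and no rank inequality, and the maximal rank need not be identified.

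Sec \ref{sec2} fixes the notation and lists our contributions; Sec \ref{sec3} presents the theorem and its one lemma; Sec \ref{sec4} applies the lemma to stochastic gradients; Sec \ref{sec5} treats other noise distributions; and Sec \ref{sec6} concludes. Complete proofs are in Appendix \ref{appendix}.

\section{Preliminaries and Contributions}
\label{sec2}
We first describe the setting and then summarize what is proved.

\paragraph{Preliminaries:}
A linear network with $H$ layers and widths $d_0,\ldots,d_H$ is a tuple $W=(W_1,\ldots,W_H)$ with $W_i\in\mathbb{R}^{d_i\times d_{i-1}}$. We regard a tuple as the vector of all its entries, with the Euclidean inner product. Its product matrix is $\R(W)=W_H\cdots W_1$, and its loss on data $(X,Y)$ is $\mathcal{L}(W)=\frac12\|\R(W)X-Y\|_F^2$. We write $W^t$ for the weights at iteration $t$, and $\R^t=\R(W^t)$. Recall that a matrix has rank at least $k\geq1$ exactly when one of its $k\times k$ minors is nonzero.

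\paragraph{Our Key Contributions:}
(i) We give a short, self-contained proof of \cite[Thm 1]{sankar}, which covers every depth $H$ in addition to the original case $H=2$. As by-products, we show that (ii) the same proof gives the standard fact that one noisy step already produces maximal rank; and (iii) the rank is also non-decreasing for stochastic gradients with a continuously distributed learning rate, and for any noise with a density. The proof of (i) does not use (ii) or (iii).

\section{Noise in Batch Gradient Descent}
\label{sec3}
In this section, we consider Algorithm \ref{alg1}, the form of \textit{perturbed gradient descent} \cite{jin} studied in \cite{sankar}. Each weight receives its own independent noise, as specified in the proof of \cite[Lemma 4]{sankar}. We let the algorithm run forever, since a stopping rule only truncates the trajectory.

\begin{algorithm}[H]
\caption{Perturbed Gradient Descent}
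\label{alg1}
\begin{algorithmic}
\REQUIRE Weights $W^0$, learning rate $\eta>0$, noise level $\sigma>0$
\FOR{$t=0,1,2,\ldots$}
\STATE Draw $\epsilon^t$ with i.i.d.\ $\mathcal{N}(0,\sigma^2)$ entries, independently of the past
\STATE $W^{t+1}=W^t-\eta\,(\nabla\mathcal{L}(W^t)+\epsilon^t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{th:main}
For any depth, widths, data and initial weights, with probability one the iterates of Algorithm \ref{alg1} satisfy $\rank(\R^t)\leq\rank(\R^{t+1})$ for all $t\geq0$.
\end{theorem}

The words ``with probability one'' are left implicit in \cite{sankar}. They cannot be omitted, since the noise value $\epsilon^t=W^t/\eta-\nabla\mathcal{L}(W^t)$ sets all weights to zero.

\paragraph{Proof Sketch:}
Write $W^{t+1}=sW^t+A$ with $A$ orthogonal to $W^t$. The scalar $s$ is Gaussian and independent of $A$. For two layers,
\[
\R^{t+1}=(sW_2^t+A_2)(sW_1^t+A_1)=s^2\,\R^t+s\,(W_2^tA_1+A_2W_1^t)+A_2A_1 .
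\]
A nonzero minor of $\R^t$ is thus the leading coefficient of the same minor of $\R^{t+1}$, which can vanish for only finitely many $s$. Lemma \ref{lemma1} records this for every depth.

\begin{lemma}
\label{lemma1}
For any weight tuples $W$ and $A$, we have $\rank\R(sW+A)\geq\rank\R(W)$ for all but finitely many $s\in\mathbb{R}$.
\end{lemma}

The lemma holds for every $A$, which is why nothing needs to be known about the gradient. Its proof and the deduction of Theorem \ref{th:main} are the first two items of Appendix \ref{appendix}. Splitting $W^{t+1}$ along a tuple of identity matrices gives the following.

\begin{corollary}
\label{cor1}
With probability one, $\rank(\R^t)=\min\{d_0,\ldots,d_H\}$ for all $t\geq1$.
\end{corollary}

These results concern rank only. We do not assert the separate claim of convergence to a global minimum in \cite[Thm 3]{sankar}, which cannot hold literally with $\eta$ and $\sigma$ fixed. If $W^t$ converged, so would $\epsilon^t=(W^t-W^{t+1})/\eta-\nabla\mathcal{L}(W^t)$, and a nondegenerate i.i.d.\ sequence converges with probability zero.

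\section{Noise via Stochastic Gradient Descent}
\label{sec4}
Sankar \textit{et al.} suggest that mini-batch sampling has the same effect as Gaussian noise. For a fixed learning rate this can fail. Take two layers of width one with $W^0=(1,1)$, the samples $(x,y)=(1,0)$ and $(1,2)$, and $\eta=1$. The gradient on the first sample is $(1,1)$, so drawing that sample lowers the rank from one to zero. Lemma \ref{lemma1} shows that one random scalar per step restores the conclusion.

\begin{lemma}
\label{lemma2}
Let $W^{t+1}=W^t-\eta_tg^t$, where $g^t$ is any random tuple, and $\eta_t>0$ has no atoms and is independent of $(W^t,g^t)$. Then $\rank(\R^t)\leq\rank(\R^{t+1})$ with probability one.
\end{lemma}

Here $g^t$ may be a mini-batch gradient, or a gradient computed with Dropout or with noisy inputs and outputs.

\section{Extensions}
\label{sec5}
We finally remove the assumption that the noise is Gaussian.

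\begin{lemma}
\label{lemma3}
If the conditional law of $W^{t+1}$ given $W^t$ has a density, then $\rank(\R^t)\leq\rank(\R^{t+1})$ with probability one.
\end{lemma}

This covers noise drawn uniformly from a ball. It also covers the variant of Algorithm \ref{alg1} in which the layers are updated in turn, each gradient using the layers already updated. In that variant each new layer has a density given $W^t$ and the earlier new layers, so the whole tuple has a density given $W^t$.

\section{Conclusions}
\label{sec6}
We proved that perturbed gradient descent almost surely never lowers the rank of the product of weight matrices of a linear network. The reason is that, in the direction of the current weights, the old product is the leading coefficient of the new one. By Corollary \ref{cor1}, the exact rank settles after one step. Explaining the gradual growth reported in \cite{sankar} would therefore require a numerical notion of rank and estimates on small singular values, which we have not attempted.

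\appendix
\section{Appendix}
\label{appendix}

\paragraph{Proof of Lemma \ref{lemma1}:}
\begin{lemma*}
For any weight tuples $W$ and $A$, we have $\rank\R(sW+A)\geq\rank\R(W)$ for all but finitely many $s\in\mathbb{R}$.
\end{lemma*}
\begin{proof}
We may assume that $k=\rank\R(W)\geq1$. Choose a $k\times k$ minor of $\R(W)$ with value $c\neq0$. Multiplying out,
\[
\R(sW+A)=(sW_H+A_H)\cdots(sW_1+A_1)=s^H\,\R(W)+(\text{lower powers of }s).
\]
The same minor of $\R(sW+A)$ is therefore $c\,s^{Hk}+(\text{lower powers of }s)$. This polynomial has finitely many roots, and for every other $s$ the rank is at least $k$.
\end{proof}

\paragraph{Proof of Theorem \ref{th:main}:}
\begin{theorem*}
For any depth, widths, data and initial weights, with probability one the iterates of Algorithm \ref{alg1} satisfy $\rank(\R^t)\leq\rank(\R^{t+1})$ for all $t\geq0$.
\end{theorem*}
\begin{proof}
There are countably many steps, so it suffices to treat one. Condition on $W^t=W$. We may assume $W\neq0$, since otherwise $\R^t=0$. Write
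\[
W^{t+1}=sW+A,\qquad s=\frac{\langle W^{t+1},W\rangle}{\|W\|^2},\qquad A\perp W .
\]
The vector $W^{t+1}$ is Gaussian with covariance $\eta^2\sigma^2I$, so its orthogonal components $sW$ and $A$ are independent. Given $A$, the scalar $s$ is thus Gaussian with variance $\eta^2\sigma^2/\|W\|^2>0$. With probability one it avoids the finitely many exceptions of Lemma \ref{lemma1}, and then $\rank(\R^{t+1})\geq\rank(\R^t)$.
\end{proof}

The proof of the main theorem is now complete. The remaining items concern the by-products.

\paragraph{Proof of Corollary \ref{cor1}:}
\begin{corollary*}
With probability one, $\rank(\R^t)=\min\{d_0,\ldots,d_H\}$ for all $t\geq1$.
\end{corollary*}
\begin{proof}
Let $r=\min_i d_i$. Every product factors through $\mathbb{R}^r$ and so has rank at most $r$. Let $J_i\in\mathbb{R}^{d_i\times d_{i-1}}$ have ones on the main diagonal and zeros elsewhere, so that $\rank\R(J)=r$. For $t\geq0$, condition on $W^t$ and write $W^{t+1}=sJ+A$ with $A\perp J$. As above, $s$ is a nondegenerate Gaussian independent of $A$, and Lemma \ref{lemma1} gives $\rank(\R^{t+1})\geq r$ with probability one.
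\end{proof}

\paragraph{Proof of Lemma \ref{lemma2}:}
\begin{lemma*}
Let $W^{t+1}=W^t-\eta_tg^t$, where $g^t$ is any random tuple, and $\eta_t>0$ has no atoms and is independent of $(W^t,g^t)$. Then $\rank(\R^t)\leq\rank(\R^{t+1})$ with probability one.
\end{lemma*}
\begin{proof}
With $s=1/\eta_t$ we have $\R^{t+1}=\eta_t^H\,\R(sW^t-g^t)$. Given $(W^t,g^t)$, the variable $s$ has no atoms, so it almost surely avoids the exceptions of Lemma \ref{lemma1} for $W=W^t$ and $A=-g^t$.
\end{proof}

\paragraph{Proof of Lemma \ref{lemma3}:}
\begin{lemma*}
If the conditional law of $W^{t+1}$ given $W^t$ has a density, then $\rank(\R^t)\leq\rank(\R^{t+1})$ with probability one.
\end{lemma*}
\begin{proof}
Condition on $W^t=W$, again assuming $W\neq0$. By Lemma \ref{lemma1}, the closed set $\{V:\rank\R(V)<\rank\R(W)\}$ meets every line parallel to $W$ in finitely many points. By Fubini's theorem it has Lebesgue measure zero, so $W^{t+1}$ almost surely lies outside it.
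\end{proof}

\end{document}
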